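# DECOMPOUNDING A RANDOM SUM WHEN THE DISTRIBUTION OF THE COUNTS IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=\sum_{i=1}^M\xi_i$, where the $\xi_i$ are *i.i.d.* with a compactly supported density $f\in\mathbb L^2$, the count $M$ is independent of them, and $\mathbb P(M=1)>0$. Only an *i.i.d.* sample of $Y$ is observed, and neither $f$ nor the law of $M$ is known. We characterize the pairs which give the same law to $Y$. Both unknowns are identified once convolution polynomials are excluded. No exclusion is needed for a mixed compound Poisson process whose intensity has all exponential moments. We then construct an estimator of $f$ which adaptively attains the minimax rate $n^{-2\alpha/(2\alpha+1)}$ of directly observed jumps. This holds for generic $f$ without any moment condition on $M$, and for every $f$ when $M$ is mixed Poisson with bounded intensity. The probabilities $\mathbb P(M=k)$ are estimated at a nearly parametric rate.

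**Keywords.** Adaptive estimation. Decompounding. Entire functions. Identifiability. Mixed compound Poisson process.

**AMS Classification.** 62G07–62M09–60E10

## 1. INTRODUCTION

Total claim amounts in insurance and workloads in queues are random sums

$$Y=\sum_{i=1}^M\xi_i, \tag{1}$$

where the jumps $\xi_i$ are *i.i.d.* with density $f$ and independent of the count $M$. Decompounding consists in estimating $f$ from independent copies $Y_1,\dots,Y_n$ of $Y$. For Poisson counts it has been studied extensively (see Buchmann and Grübel (2003), van Es *et al.* (2007), Duval (2013), Coca (2018), Nguyen (2026)). Bøgsted and Pitts (2010) allow a general but known law for $M$. In that setting, Belomestny *et al.* (2024) obtain minimax rates.

Comte *et al.* (2015) take up the case of an unknown law. Their model is the mixed compound Poisson process: $M=N(\Lambda\Delta)$, where $N$ is a standard Poisson process and $\Lambda$ an independent random intensity. They estimate $f$ from the totals when $\Lambda$ is exponential. They point out an identifiability problem as soon as the law of $\Lambda$ has two unknown parameters, and for a general $\Lambda$ they assume that the counts are observed too. Belomestny (2011) notes a similar obstruction for one-dimensional time-changed Lévy processes. The obstruction is real: with Pareto jumps, every mixed compound Poisson law has a continuum of representations (Proposition 4.1).

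In this paper, we show that for bounded jumps one needs neither the counts nor a model for them, and that the rate of convergence does not deteriorate. Set $p_k=\mathbb P(M=k)$. The law of $Y$ is $p_0\delta_0+g(x)dx$, and the Fourier transforms of $f$ and $g$ are linked by

$$g^*=Q\circ f^*,\qquad Q(z)=\sum_{k\ge1}p_kz^k. \tag{2}$$

We have to recover both factors of this composition.

Section 2 deals with identification. Theorem 2.1 shows that two solutions of (2) are always convolution polynomials of a common function. Theorem 2.2 removes this ambiguity in the mixed Poisson model. The closest earlier result is due to Klonecki (1970), who proved the analogue of Theorem 2.2 for jumps with finitely many nonnegative integer values. The search for a common right factor of two entire functions is an idea from factorization theory, see Eremenko and Rubel (1996).

Section 3 contains the main results. Theorem 3.1 states that the inverse problem is almost Lipschitz stable: locally, for every $\theta<1$,

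$$\|f-\tilde f\|\le C\big(\|g-\tilde g\|+\|g-\tilde g\|_{-1}^\theta\big).$$

Here $\|\cdot\|_{-1}$ is a weak norm in which $g$ can be estimated at rate $n^{-1/2}$. From this we deduce an oracle inequality (Theorem 3.2) and minimax rates (Corollary 3.1). Our estimator is of minimum distance type, as in Neumann and Reiss (2009). In the general model, its only input besides the data is a lower bound for $p_1$. To our knowledge, these are the first rates for model (1) with unobserved counts whose law is unknown and nonparametric. In a related spirit, Gassiat *et al.* (2022) use entire characteristic functions for multivariate deconvolution with unknown noise, where the rates are logarithmic.

Section 4 gives examples and discusses the assumptions. Proofs are in Section 5, and the tools from complex analysis are collected in the Appendix.

## 2. IDENTIFICATION

**2.1. Notation.** We write $v^*(u)=\int e^{iux}v(x)dx$ for the Fourier transform, $\star$ for convolution and $\|\cdot\|$ for the $\mathbb L^2(\mathbb R)$ norm. We define $v_m$ by $v_m^*=v^*\mathbf 1_{[-\pi m,\pi m]}$, and set

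$$\|v\|_\alpha^2=\int|v^*(u)|^2(1+u^2)^\alpha du,\qquad H^\alpha=\{v:\|v\|_\alpha<\infty\},\qquad \mathcal S(\alpha,L)=\{v:\|v\|^2_\alpha\le L\}.$$

The open disc with centre $a$ and radius $r$ is $D(a,r)$.

For a compactly supported $v\in\mathbb L^2$, let $b(v)$ be the smallest $b$ such that $v$ vanishes a.e. outside $[-b,b]$. By the Paley–Wiener theorem, $b(v)$ is the exponential type of the entire function $v^*$. If $A(z)=\sum_{k\ge1}a_kz^k$, we put $A[v]=\sum_k a_kv^{\star k}$. For a polynomial $A\neq 0$, comparing types gives

$$b(A[v])=\deg(A)\,b(v). \tag{3}$$

Let $\mathcal F$ be the set of compactly supported probability densities in $\mathbb L^2$. A *pair* $(f,Q)$ consists of $f\in\mathcal F$ and a series $Q$ as in (2), with $p_k\ge0$, $\sum_{k\ge1}p_k\le1$ and $p_1>0$. We write $g=Q[f]$, and $F$ for the distribution function of $f$. Tildes and indices carry over from $(f,Q)$ to $g$, $F$ and $p_k$. Observe that

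$$|g^*|\le|f^*|\ \text{ on }\mathbb R,\qquad \|f\|\le\|g\|/p_1. \tag{4}$$

**2.2. Arbitrary counts.** A real polynomial $A$ is *admissible* if $A(0)=0$ and $A'(0)\ne0$. A density $f\in\mathcal F$ is *composite* if $f=A[f_0]$, with $A$ admissible of degree at least 2 and $f_0\in\mathbb L^2$ real and compactly supported. Otherwise $f$ is *primitive*.

**Theorem 2.1.** *Two pairs $(f,Q)$ and $(\tilde f,\tilde Q)$ give the same law to $Y$ if and only if there exist a real compactly supported $f_0\in\mathbb L^2$ and admissible polynomials $A,B$ such that*

$$f=A[f_0],\qquad \tilde f=B[f_0],\qquad Q\circ A=\tilde Q\circ B\ \text{ near }0. \tag{5}$$

*If this holds and $f$ is primitive, then either $(\tilde f,\tilde Q)=(f,Q)$, or $\tilde f$ is composite and $b(\tilde f)\ge2b(f)$.*

Thus the only ambiguity comes from regrouping elementary jumps, possibly with signed weights. Composite densities are exceptional, as the next criterion shows (see Section 4.1).

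**Proposition 2.1.** *Let $\alpha\ge0$ and let $f\in\mathcal F\cap H^\alpha$ be composite. Then, on $\{|x|>b(f)/2\}$, $f$ coincides a.e. with a continuous function belonging to $H^{2\alpha}$.*

**2.3. Mixed Poisson counts.** Here the condition $p_1>0$ is automatic, and primitivity can be dropped.

**Theorem 2.2.** *Let $f,\tilde f\in\mathcal F$, and let $\Lambda,\tilde\Lambda$ be nonnegative random variables, neither a.s. zero. Assume that $\mathbb Ee^{t\Lambda}<\infty$ for all $t$. If the mixed compound Poisson processes built on $(f,\Lambda)$ and $(\tilde f,\tilde\Lambda)$ have the same law at one time $\Delta>0$, then $f=\tilde f$ and $\Lambda,\tilde\Lambda$ have the same law.*

## 3. NONPARAMETRIC STRATEGY OF ESTIMATION

**3.1. Stability of the inverse problem.** Fix $\eta\in(0,1)$. Let $\mathcal Q_\eta$ be the set of all series $Q$ as above with $p_1\ge\eta$. Let $\mathcal Q_{\eta,\ell}$ be the subset given by mixed Poisson counts with $0\le\Lambda\Delta\le\ell$. Both sets are compact for locally uniform convergence in $D(0,1)$.

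We consider a model $\mathcal Q$ and a pair $(f_\circ,Q_\circ)\in\mathcal F\times\mathcal Q$ satisfying one of the following assumptions.

**(H1)** $\mathcal Q=\mathcal Q_\eta$. The density $f_\circ$ is primitive, belongs to $H^\alpha$ for some $\alpha>0$, and its singular support is not $\{0\}$.

**(H2)** $\mathcal Q=\mathcal Q_{\eta,\ell}$, and $f_\circ\in\mathcal F$ is arbitrary.

The last condition in (H1) only excludes densities which are $C^\infty$ on $\mathbb R\setminus\{0\}$ but not on $\mathbb R$.

**Theorem 3.1.** *Assume (H1) or (H2). Let $\theta\in(0,1)$ and $b(f_\circ)\le\beta<2b(f_\circ)$. There exist $\tau_0,r,C>0$ with the following property. If $(f,Q),(\tilde f,\tilde Q)\in\mathcal F\times\mathcal Q$ satisfy $b(f),b(\tilde f)\le\beta$ and $\|g-g_\circ\|,\|\tilde g-g_\circ\|\le\tau_0$, then*

$$\|F-\tilde F\|+\sup_{|z|\le r}|Q(z)-\tilde Q(z)|\le C\|g-\tilde g\|_{-1}^\theta, \tag{6}$$

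$$\|f-\tilde f\|\le C\big(\|g-\tilde g\|+\|g-\tilde g\|_{-1}^\theta\big). \tag{7}$$

**3.2. Definition of the estimator.** We first estimate $g$ by a penalized Fourier cut off, in the manner of Comte *et al.* (2015). For $n\ge3$, let $\mathcal M_n=\{2^k:k\ge0,\ 2^k\le n\}$ and

$$\hat\phi(u)=\frac1n\sum_{j=1}^ne^{iuY_j}\mathbf 1_{Y_j\ne0},\qquad \hat g_m^*=\hat\phi\,\mathbf 1_{[-\pi m,\pi m]},\qquad \hat m=\arg\min_{m\in\mathcal M_n}\Big(-\|\hat g_m\|^2+\frac{8m}n\Big).$$

Put $\hat g=\hat g_{\hat m}$. Next, set

$$d_n(v)^2=\int\frac{|\hat\phi(u)-v^*(u)|^2}{1+u^2}du,\qquad e_n=5\sqrt{\frac{\log n}{n}},$$

and collect the pairs compatible with the data:

$$\mathcal C_n=\big\{(f,Q)\in\mathcal F\times\mathcal Q:\ d_n(Q[f])<e_n,\ \|Q[f]-\hat g\|<1\big\}.$$

Theorem 2.1 suggests preferring small supports. We therefore let $\hat b=\inf_{\mathcal C_n}b(f)$, which is positive by (4), since $\|f\|^2\ge1/(2b(f))$. The estimator $(\hat f,\hat Q)$ is a pair which minimizes, up to $1/n$,

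$$\|Q[f]-\hat g\|\quad\text{over}\quad\big\{(f,Q)\in\mathcal C_n:\ b(f)<\tfrac32\hat b\big\}. \tag{8}$$

If $\mathcal C_n$ is empty, we set $\hat f=0$ and $\hat Q=0$. To make the choice measurable, restrict it to a fixed countable set of pairs whose image under $(f,Q)\mapsto(g,b(f))\in\mathbb L^2\times\mathbb R$ is dense in the full image. All constraints are strict, so the infima do not change.

**Theorem 3.2.** *Assume (H1) or (H2), and let $\theta\in(0,1)$. There exist $\tau,r,C>0$ such that, for all $n\ge3$ and every true pair in*

$$\mathcal V=\big\{(f,Q)\in\mathcal F\times\mathcal Q:\ \|g-g_\circ\|\le\tau,\ b(f)\le\tfrac54b(f_\circ)\big\},$$

*we have*

$$\mathbb E\|\hat f-f\|^2\le C\inf_{m\in\mathcal M_n}\Big(\|f-f_m\|^2+\frac mn\Big)+\frac C{n^\theta},\qquad \mathbb E\sup_{|z|\le r}|\hat Q(z)-Q(z)|^2\le\frac C{n^\theta}. \tag{9}$$

The infimum is the usual risk bound for the best cut off estimator based on $n$ directly observed jumps. The estimator does not depend on $\theta$ or on $(f_\circ,Q_\circ)$. By Cauchy's inequalities, (9) also gives $\mathbb E(\hat p_k-p_k)^2\le Cr^{-2k}n^{-\theta}$ for all $k\ge1$.

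**Remark 1.** If $\mathcal Q=\mathcal Q_\eta$ and $f_\circ$ is only assumed to be primitive, Theorems 3.1 and 3.2 remain true for some $\theta>0$.

**3.3. Rate of the estimator.**

**Corollary 3.1.** *Let $\alpha,L>0$ and take $\theta=2\alpha/(2\alpha+1)$ in Theorem 3.2.*

*(i) The risk $\mathbb E\|\hat f-f\|^2$ is $O(n^{-2\alpha/(2\alpha+1)})$ uniformly on $\{(f,Q)\in\mathcal V:f\in\mathcal S(\alpha,L)\}$. If $\|f_\circ\|_\alpha^2<L$, this is the minimax rate on that set.*

*(ii) If $\mathcal Q=\mathcal Q_{\eta,\ell}$, then for all $b,c>0$ the same upper bound holds uniformly on*

$$\Big\{f\in\mathcal F\cap\mathcal S(\alpha,L):\ b(f)\le b,\ \int_{|x|\ge4b/5}f\ge c\Big\}\times\mathcal Q_{\eta,\ell}.$$

## 4. ILLUSTRATIONS AND LIMITS OF THE METHOD

**4.1. Densities satisfying (H1).** Proposition 2.1 covers the following cases, whatever the tail of $M$.

- *Truncated densities.* Any $f\in\mathcal F$ of bounded variation with a discontinuity in $\{|x|>b(f)/2\}$ satisfies (H1). This includes histograms. It also includes exponential, lognormal, Pareto, Gumbel and Gaussian mixture densities conditioned on a bounded interval.
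- *Triangular densities.* A continuous triangular density belongs to $H^1$, and is not $H^2$ near the ends of its support.
- *Generic densities.* Let $\alpha>0$, and consider the complete metric space of densities in $H^\alpha$ supported in $[-b,b]$. Those which agree on $(b/2,b)$ with an element of $\mathcal S(2\alpha,k)$ form a closed set. It has empty interior, as one sees by mixing with a small rough bump. By Baire's theorem, (H1) holds on a residual set.

**4.2. The factor 2 in Theorem 3.1.** Let $\mathcal Q=\mathcal Q_\eta$, $Q_\circ'(0)>\eta$ and $h_\varepsilon(z)=(1-\varepsilon)z+\varepsilon z^2$. The pairs $(h_\varepsilon[f_\circ],Q_\circ)$ and $(f_\circ,Q_\circ\circ h_\varepsilon)$ have the same $g$, and it tends to $g_\circ$ as $\varepsilon\to0$. The theorem therefore fails for $\beta=2b(f_\circ)$. This is why the support has to be selected in (8).

**4.3. Unbounded jumps.** Boundedness cannot be dropped in Theorem 2.2, nor replaced by the existence of all exponential moments.

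**Proposition 4.1.** *Let $\Lambda\ge0$ be arbitrary. In both cases below, there is an intensity $\tilde\Lambda\ge0$ such that $(f,\Lambda)$ and $(\tilde f,\tilde\Lambda)$ give the same law at time $\Delta$.*

*(i) $f$ is a density with $f\star f\le Cf$, and $\tilde f=(1+\varepsilon)f-\varepsilon f\star f$ with $0<\varepsilon<1/C$.*

*(ii) $\tilde f\in\mathcal F$ and $f=(e-1)^{-1}\sum_{k\ge1}\tilde f^{\star k}/k!$.*

Case (i) applies to the Pareto density $a(1+x)^{-a-1}\mathbf 1_{x>0}$, because $f\star f(x)\le2f(x/2)\le2^{a+2}f(x)$.

**4.4. Remaining questions.** The constants in Section 3 come from a compactness argument and are not explicit. We do not study the numerical solution of (8). We also do not know whether the condition on the singular support in (H1) is needed for $\theta$ to be arbitrarily close to 1.

## 5. PROOFS

For $f\in\mathcal F$, the entire function $f^*$ satisfies $|f^*(u)|\le e^{b(f)|\operatorname{Im}u|}$. On the real line, $|f^*(u)|<1$ for $u\ne0$, and $f^*(u)\to0$ at $\pm\infty$. Moreover $f^*(\mathbb C)=\mathbb C$. Indeed, if a value $a$ were omitted, Hadamard's theorem would give $f^*(u)=a+e^{cu+d}$, which contradicts these limits and $f^*(0)=1$.

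We begin with two lemmas on composition.

**Lemma 5.1.** *Let $A,\chi$ be entire, with $\chi$ nonconstant and bounded on $\mathbb R$. If $A\circ\chi$ is of exponential type, then $A$ is a polynomial.*

*Proof.* We may assume $\chi(0)=0$. If $A$ is transcendental, its maximum modulus grows faster than any power. By Lemma 6.1(a), $\chi$ then has exponential type zero. Being bounded on $\mathbb R$, it is constant by the Phragmén–Lindelöf principle, a contradiction. $\square$

**Lemma 5.2.** *Let $f\in\mathcal F$ and let $\psi$ be entire of exponential type. Let $h$ be holomorphic near $0$, with real Taylor coefficients and $h(0)=0$. Assume that $\psi(u)=h(f^*(u))$ for all real $u$ with $|u|$ large. Then*

$$f=A[f_0],\qquad\psi=B\circ f_0^*,$$

*for a real compactly supported $f_0\in\mathbb L^2$ and real polynomials $A,B$ with $A(0)=B(0)=0$, $A'(0)=1$.*

*Proof.* A *branch* is an injective holomorphic germ $\gamma:(\mathbb C,0)\to\mathbb C^2$, up to a biholomorphic change of parameter. With the charts $t\mapsto[\gamma(t+\cdot)]$, the branches form a disjoint union of Riemann surfaces, on which $\Pi[\gamma]=\gamma(0)$ is holomorphic. This is the classical construction of analytic configurations (Weyl (1964), §§2–3).

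Consider $\Gamma=(f^*,\psi)$. Near any point, a local parameter $t$ puts it in the form $(a+t^k,\sum_jc_jt^j)$. Let $d$ be the greatest common divisor of $k$ and of the $j$ with $c_j\ne0$. Then $\Gamma=\gamma(t^d)$ with $\gamma$ injective near $0$, and the branch $[\gamma]$ is uniquely determined. Hence $\Gamma=\Pi\circ\chi$ for a nonconstant holomorphic map $\chi$ from $\mathbb C$ to one of these Riemann surfaces, say $S$. Write $\Pi=(A,B)$ on $S$.

For real $u$ with $|u|$ large, $\chi(u)$ is the branch of the graph of $h$ above $f^*(u)$. As $u\to\pm\infty$, it converges to the branch $\zeta_0$ of this graph above $0$. Thus $\zeta_0\in S$, $\Pi(\zeta_0)=(0,0)$, and $A$ is a local coordinate at $\zeta_0$.

The surface $S$ is not compact, since $A$ is nonconstant. It is not hyperbolic, since $\chi$ is nonconstant. By the uniformization theorem, $S$ is $\mathbb C$ or $\mathbb C\setminus\{0\}$. In the second case, $\chi=e^{\chi_1}$ with $\chi_1$ entire and having finite limits at $\pm\infty$. Lemma 5.1 then makes the nonconstant periodic function $A\circ\exp$ a polynomial, which is impossible. So $S=\mathbb C$, and Lemma 5.1 shows that $A$ and $B$ are polynomials. We choose the coordinate so that $\zeta_0=0$ and $A'(0)=1$.

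Conjugation in $\mathbb C^2$ induces an antiholomorphic involution of the set of branches. It fixes $\zeta_0$ because $h$ is real, so it acts on $S$ as $\zeta\mapsto c\bar\zeta$. The identity $A(c\bar\zeta)=\overline{A(\zeta)}$ gives $c=1$. Hence $A$ and $B$ are real.

Finally, $A\circ\chi=f^*$ implies that $\chi$ is of exponential type. For real $u$ with $|u|$ large, $\chi(u)=A^{-1}(f^*(u))$, where $A^{-1}$ is the local inverse at $0$. It follows that $\chi\in\mathbb L^2(\mathbb R)$, and that $\chi(-u)=\overline{\chi(u)}$ for large, hence for all, real $u$. By the Paley–Wiener theorem, $\chi=f_0^*$ with $f_0$ as stated. $\square$

**5.1. Proof of Theorem 2.1.** If $g=\tilde g$, then $\tilde f^*=h\circ f^*$ near $\pm\infty$, where $h=\tilde Q^{-1}\circ Q$ is defined near $0$. Lemma 5.2 provides $f_0$, $A$ and $B$. The identity $Q\circ A=\tilde Q\circ B$ holds at the points $f_0^*(u)$ with $u$ large. These accumulate at $0$, so it holds near $0$. In particular $B'(0)=p_1/\tilde p_1\ne0$.

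Conversely, (5) gives $g^*(u)=\tilde g^*(u)$ for large $|u|$. Both functions are real analytic on $\mathbb R\setminus\{0\}$, so $g=\tilde g$.

If $f$ is primitive, then $\deg A=1$, and we may take $A(z)=z$ and $f_0=f$. If $\deg B=1$, then $B(z)=z$ because $f$ and $\tilde f$ are densities, and the pairs coincide. Otherwise $\tilde f$ is composite and (3) applies. $\square$

**5.2. Proof of Proposition 2.1.** Take a smooth compactly supported $w$ equal to 1 on the support of $f$. Then $2\pi f^*=f^*\star w^*$, and the Cauchy–Schwarz inequality gives

$$|f^*(u)|\le C(1+|u|)^{-\alpha},\qquad u\in\mathbb R. \tag{10}$$

Write $f=A[f_0]$ with $\deg A\ge2$, and let $v=f-A'(0)f_0$. By (3), $v=f$ on $\{|x|>b(f)/2\}$. Near $\pm\infty$, we have $|v^*|\le C|f_0^*|^2\le C'|f^*|^2$. So $v^*$ is integrable and $v$ is continuous. Together with (10), the same bound gives $v\in H^{2\alpha}$. $\square$

**5.3. Proof of Theorem 2.2.** Let $P(z)=\mathbb Ee^{\Lambda\Delta(z-1)}=p_0+Q(z)$, and define $\tilde P$ likewise. The function $P$ is entire. For real $s$, Tonelli's theorem gives

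$$\tilde P(\tilde f^*(-is))=\mathbb Ee^{sY}=P(f^*(-is))<\infty.$$

Since $\tilde f^*(-is)$ is unbounded, $\tilde P$ is entire too. By Theorem 2.1, $P\circ A=\tilde P\circ B$ on $\mathbb C$.

Both $P$ and $\tilde P$ increase strictly to $+\infty$ on $\mathbb R$, and have the ridge property $|P(z)|\le P(\operatorname{Re}z)$. Hence, for $t\in\mathbb R$ and $z\in\mathbb C$,

$$A(z)=A(t)\Rightarrow\operatorname{Re}B(z)\ge B(t),\qquad B(z)=B(t)\Rightarrow\operatorname{Re}A(z)\ge A(t). \tag{11}$$

The polynomial $A$ is not bounded above on $\mathbb R$, because $f^*(-is)=A(f_0^*(-is))$. Let $t$ tend to $+\infty$ or $-\infty$ in such a way that $A(t)\to+\infty$. Then $\tilde P(B(t))\to\infty$, so $B(t)\to+\infty$.

Let $d=\deg A$, $d'=\deg B$ and $\omega=e^{2\pi i/d}$. The equation $A(z)=A(t)$ has a root $z_t\sim\omega t$, and $B(z_t)\sim\omega^{d'}B(t)$. By (11), $\omega^{d'}=1$, so $d$ divides $d'$. By symmetry, $d=d'$.

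Write $B=cA+T$ with $c>0$ and $\deg T<d$. Suppose that $k=\deg T\ge1$, and let $z_t'\sim\omega t$ solve $B(z)=B(t)$. Then (11) gives

$$\operatorname{Re}T(z'_t)\le T(t)\le\operatorname{Re}T(z_t).$$

Both outer terms equal $T(t)(\operatorname{Re}\omega^k+o(1))$, and $\operatorname{Re}\omega^k<1$. This forces $T(t)=0$ eventually, which is absurd. So $T$ is constant, equal to $T(0)=0$. Therefore $\tilde f=cf$, $c=1$ and $P=\tilde P$. The uniqueness of Laplace transforms ends the proof. $\square$

**5.4. Two lemmas for Theorem 3.1.** Any $Q\in\mathcal Q_\eta$ satisfies $|Q'(z)|\le1$ and $|Q'(z)-p_1|\le2|z|$ for $|z|\le1/2$. Consequently,

$$|Q(z)-Q(z')|\le|z-z'|\quad\text{for }|z|,|z'|\le\tfrac12, \tag{12}$$

$$|Q(z)-Q(z')|\ge\tfrac\eta2|z-z'|\quad\text{for }|z|,|z'|\le\tfrac\eta4. \tag{13}$$

From now on, $\varphi=f_\circ^*$ and $b_\circ=b(f_\circ)$.

**Lemma 5.3.** *Assume that $f_\circ$ is primitive or that (H2) holds, and let $\beta<2b_\circ$. Consider pairs in $\mathcal F\times\mathcal Q$ with $b(f)\le\beta$.*

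*(i) If $\sup_j\|g_j\|<\infty$ and $\|g_j-g_\circ\|_{-1}\to0$, then $f_j\to f_\circ$ weakly in $\mathbb L^2$ and $Q_j\to Q_\circ$. In particular, $f_j^*\to\varphi$ locally uniformly on $\mathbb C$, $\|F_j-F_\circ\|\to0$ and $\liminf b(f_j)\ge b_\circ$.*

*(ii) For each $r\in(0,\eta/4]$, there exist $U,\tau>0$ such that $\|g-g_\circ\|\le\tau$ implies $|f^*(u)|\le r$ for all real $u$ with $|u|\ge U$.*

*Proof.* (i) By (4) and compactness, every subsequence has a further subsequence converging to a pair $(\tilde f,\tilde Q)\in\mathcal F\times\mathcal Q$ with $b(\tilde f)\le\beta$. Along it, $g_j^*(u)\to\tilde g^*(u)$ for real $u\ne0$, since $|\tilde f^*(u)|<1$. So $\tilde g=g_\circ$, and Theorem 2.1 or 2.2 identifies the limit.

(ii) Choose $U$ such that $|\varphi|\le\eta r/8$ on $[U,\infty)$. By (i), $|f^*(U)|<r/2$ when $\tau$ is small. Suppose that $|f^*|$ reaches $r$ beyond $U$. As $f^*$ is $\beta$-Lipschitz, we have $r/2\le|f^*|\le r$ on a subinterval of $[U,\infty)$ of length $r/(2\beta)$. There, (13) gives $|g^*|\ge\eta r/4$, whereas $|g_\circ^*|\le\eta r/8$. This is impossible for $\tau$ small. Negative $u$ follow by symmetry. $\square$

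The next lemma provides a disc on which $\varphi$ is very small, and yet goes round the origin well inside the disc.

**Lemma 5.4.** *Assume (H1) and let $\kappa\in(0,1]$. There exist $u_0\in\mathbb R$, $\rho,r_1>0$, $t\in(0,1/8]$ and $s\in(0,\kappa^2t^2]$ such that*

$$|\varphi|<s\ \text{ on }\overline{D(u_0,\rho)},\qquad \{|z|=r_1\}\subset\varphi\big(D(u_0,(1-t)\rho)\big).$$

*Proof.* If $\varphi$ has a real zero $u_0$, take $t=1/8$, $s=\kappa^2t^2$ and $\rho$ small. Assume now that it has none.

For real $u$, let $R=R(u)>0$ be the largest radius such that $\varphi(D(u,R))$ contains no circle centred at $0$. By the open mapping theorem, $\varphi$ has no zero in $D(u,R)$. Since $\varphi$ vanishes somewhere in $\mathbb C$, it follows that $R(u)\le|u|+C$.

The image of $D(u,R)$ under $\log\varphi$ contains no disc of radius larger than $\pi$. By Bloch's theorem, there is an absolute constant $K$ such that $|\varphi'(v)/\varphi(v)|\le K/(R-|v-u|)$ on $D(u,R)$. Integrating along radii, we get for $0<t<1$

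$$|\varphi(v)|\le|\varphi(u)|\,t^{-K}\qquad\text{if }|v-u|\le(1-t)R. \tag{14}$$

We claim that

$$\inf_{u\in\mathbb R}|\varphi(u)|\,(8+R(u))^{K+4}=0. \tag{15}$$

Suppose not. First, $|\varphi(u)|\ge c(1+|u|)^{-K-4}$, so $f_\circ$ is not $C^\infty$ on $\mathbb R$. Second, (10) gives $R(u)\ge c|u|^\gamma$ for large $|u|$, with $\gamma=\alpha/(K+4)$. By (14) with $t=1/2$ and Cauchy's inequalities, $\varphi^{(k)}(u)=O(|u|^{-k\gamma})$ for every $k$. Thus $x^kf_\circ(x)$ is of class $C^j$ whenever $k\gamma>j+1$, and $f_\circ$ is $C^\infty$ away from $0$. These two facts contradict (H1), and (15) follows.

Given $u$, put $t=1/(8+R)$, $\rho=R/(1-2t)$ and $a=|\varphi(u)|t^{-K}$. Since $(1-t)\rho>R$, the image of $D(u,(1-t)\rho)$ contains a circle centred at $0$. Apply Hadamard's three circles theorem with radii $(1-t)R<\rho<3R$. The weight of the outer circle is

$$\lambda=\frac{-\log(1-t)-\log(1-2t)}{\log(3/(1-t))}\le4t\le\frac12.$$

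If $a\le1$, we obtain $|\varphi|\le a^{1-\lambda}e^{3b_\circ R\lambda}\le e^{12b_\circ}\sqrt a$ on $\overline{D(u,\rho)}$. Take $s=2e^{12b_\circ}\sqrt a$. By (15), $u=u_0$ can be chosen so that $a/t^4$ is arbitrarily small. Then $a\le1$ and $s\le\kappa^2t^2$. $\square$

**5.5. Proof of Theorem 3.1.** Under (H1), apply Lemma 5.4 with $\kappa=\min(1,(\theta^{-1}-1)/8)$, and set $r=\min(r_1,\eta/4)$. Under (H2), set $r=\eta/4$.

Suppose that (6) fails for all $\tau_0$ and $C$. Then there are two sequences of pairs, with supports in $[-\beta,\beta]$ and $g_j,\tilde g_j\to g_\circ$ in $\mathbb L^2$, such that

$$\|F_j-\tilde F_j\|+\sup_{|z|\le r}|q_j(z)|>j\,\varepsilon_j^\theta,\qquad q_j=Q_j-\tilde Q_j,\quad\varepsilon_j=\|g_j-\tilde g_j\|_{-1}. \tag{16}$$

Let $\delta_j=\|F_j-\tilde F_j\|+\varepsilon_j^\theta$. It is positive, since $\delta_j=0$ would imply $q_j=0$ and contradict (16). It tends to $0$ by Lemma 5.3. Define

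$$V_j=\frac{F_j-\tilde F_j}{\delta_j},\qquad W_j=f_j^*-\tilde f_j^*,\qquad E_j=Q_j\circ f_j^*-\tilde Q_j\circ\tilde f_j^*.$$

Below, $j$ is large and constants do not depend on $j$.

The function $V_j$ is supported in $[-\beta,\beta]$, $\|V_j\|\le1$, and $W_j(u)=-iu\,\delta_jV_j^*(u)$. Hence $W_j=O(\delta_j)$ on compact subsets of $\mathbb C$. Moreover,

$$E_j=q_j\circ f_j^*+\big(\tilde Q_j\circ f_j^*-\tilde Q_j\circ\tilde f_j^*\big). \tag{17}$$

By (12), on each compact subset of $\{u\in\mathbb C:|\varphi(u)|<1/2\}$, the function $E_j$ is holomorphic and

$$|E_j|\le1,\qquad|E_j-q_j\circ f_j^*|\le C\delta_j. \tag{18}$$

We will use a consequence of Rouché's theorem: if $G$ is open, a compact subset of $\varphi(G)$ lies in $f_j^*(G)$ for large $j$.

Steps 1 and 2 prove that

$$\sup_{|z|\le r}|q_j(z)|\le C\delta_j. \tag{19}$$

*Step 1: proof of (19) under (H1).* Since $\varphi(0)=1$, there is a real interval $I$ with endpoints $u_0$ and $u_1$ such that $|\varphi|\le2/5$ on $I$ and $|\varphi(u_1)|=2/5$. Apply Lemma 6.2, with exponent $\theta$, to finitely many small discs centred on $I$. This gives $|E_j|\le C\varepsilon_j^\theta\le C\delta_j$ on $I$. By (18), $|q_j|\le C\delta_j$ on the curve $f_j^*(I)$.

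This curve starts from $z_j=f_j^*(u_0)$, where $|z_j|<s\le1/64$, and leaves the disc $D(z_j,1/4)$. On that disc $|q_j|\le1$. Points with $|z|\le s$ satisfy $4|z-z_j|\le8s$, and $\frac4\pi\arctan\sqrt{8s}\le4\sqrt s$. Lemma 6.1(b) therefore yields

$$\sup_{|z|\le s}|q_j(z)|\le C\delta_j^{1-4\sqrt s}.$$

By (18) again, $|E_j|\le C\delta_j^{1-4\sqrt s}$ on $D(u_0,\rho)$. On the real diameter of this disc, the $\mathbb L^2$ norm of $E_j$ is at most $C\varepsilon_j\le C\delta_j^{1/\theta}$. Lemma 6.2 with exponent $t/2$ gives $|E_j|\le C\delta_j^\sigma$ on $D(u_0,(1-t)\rho)$, where

$$\sigma=\frac t{2\theta}+\Big(1-\frac t2\Big)(1-4\sqrt s)\ge1+\frac t2\Big(\frac1\theta-1\Big)-4\sqrt s\ge1.$$

The last inequality holds because $\sqrt s\le\kappa t$. So $|q_j\circ f_j^*|\le C\delta_j$ on $D(u_0,(1-t)\rho)$. The image of this disc under $f_j^*$ contains the circle $|z|=r_1$, and the maximum principle gives (19).

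*Step 2: proof of (19) under (H2).* Now $|Q(z)|\le e^{\ell|z|}$ for all $Q\in\mathcal Q$. So the $E_j$ are entire and locally uniformly bounded. Lemma 6.2, applied to large discs, gives $E_j=O(\varepsilon_j^\theta)$ on compact sets. By (17), $q_j\circ f_j^*=O(\delta_j)$ on compact sets. As $\varphi$ is open and onto, $q_j/\delta_j$ is locally uniformly bounded on the whole of $\mathbb C$. This implies (19).

*Step 3: the linearized equation.* By (16) and (19), $\varepsilon_j^\theta/\delta_j\to0$. Hence $\varepsilon_j/\delta_j\to0$ and

$$\|V_j\|\to1. \tag{20}$$

Along a subsequence, $V_j\to V$ weakly, so that $V_j^*\to V^*$ locally uniformly. We may also assume that $q_j/\delta_j\to q$ locally uniformly in $D(0,r)$, and in $\mathbb C$ under (H2). The limit $q$ has real coefficients and $q(0)=0$. The function $\psi(u)=-iuV^*(u)$ has exponential type at most $\beta$, and $\psi(0)=0$.

By Lemma 5.3(ii), there is $U\ge1$ such that $|f_j^*|$, $|\tilde f_j^*|$ and $|\varphi|$ are at most $r/2$ at real $u$ with $|u|\ge U$. At these points, (17) shows that $E_j/\delta_j$ converges to $q\circ\varphi+(Q_\circ'\circ\varphi)\psi$. Since $\varepsilon_j/\delta_j\to0$, Fatou's lemma shows that this limit vanishes. Thus

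$$\psi(u)=h(\varphi(u))\quad\text{for real }|u|\ge U,\qquad h=-q/Q_\circ'.$$

We claim that $\psi=B\circ\varphi$ for a polynomial $B$ with $B(0)=0$. Under (H1), this follows from Lemma 5.2, since $f_\circ$ is primitive. Under (H2), $h$ is meromorphic on $\mathbb C$ and $h\circ\varphi=\psi$ is entire. As $\varphi$ is onto, $h$ has no pole, and Lemma 5.1 applies.

The type of $\psi$ is less than $2b_\circ$, so $B(z)=cz$. Evaluating at $u=0$ gives $c=0$. Therefore $V=0$.

*Step 4: end of the proof of (6).* For real $|u|\ge U$, (13), (17) and (19) give $|W_j|\le C(|E_j|+\delta_j)$. Hence, for any $U'\ge U$,

$$\int|V_j^*|^2\le\int_{|u|\le U'}|V_j^*|^2+C\frac{\varepsilon_j^2}{\delta_j^2}+\frac C{U'}.$$

Letting $j\to\infty$ and then $U'\to\infty$, we get $\|V_j\|\to0$. This contradicts (20) and proves (6).

*Step 5: proof of (7).* Decrease $\tau_0$ and choose $U$ so that $|f^*|,|\tilde f^*|\le r$ for real $|u|\ge U$. At these points, (13), (17) and the Schwarz lemma give

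$$\frac\eta2|f^*-\tilde f^*|\le|g^*-\tilde g^*|+\frac{|f^*|}r\sup_{|z|\le r}|Q(z)-\tilde Q(z)|.$$

For $|u|\le U$, we have $|f^*-\tilde f^*|\le U|(F-\tilde F)^*|$. We take $\mathbb L^2$ norms, and conclude with (4) and (6). $\square$

**5.6. Proof of Theorem 3.2.** We first bound the risk of $\hat g$, by the usual penalization argument. Let $Z_m=\|\hat g_m-g_m\|^2$. For $m\in\mathcal M_n$, the definition of $\hat m$ implies

$$\|\hat g-g\|^2\le\|g-g_m\|^2+\frac{8(m-\hat m)}n+2\|\hat g-g_m\|\,Z_{m\vee\hat m}^{1/2}.$$

The last term is at most $\frac12\|\hat g-g\|^2+\frac12\|g-g_m\|^2+4Z_{m\vee\hat m}$. Therefore

$$\|\hat g-g\|^2\le3\|g-g_m\|^2+\frac{32m}n+T_n,\qquad T_n=8\sum_{m'\in\mathcal M_n}\Big(Z_{m'}-\frac{2m'}n\Big)_+. \tag{21}$$

Let $K_m(x)=\sin(\pi mx)/(\pi x)$ and $X_j=K_m(\cdot-Y_j)\mathbf 1_{Y_j\ne0}-g_m$. Then $Z_m=n^{-2}\sum_{j,k}\langle X_j,X_k\rangle$, $\mathbb EZ_m\le m/n$ and $\|X_j\|^2\le4m$. The variable $\langle X_1,X_2\rangle$ is the doubly centred version of $K_m(Y_1-Y_2)\mathbf 1_{Y_1Y_2\ne0}$, so its second moment is at most $m\|g\|^2$. It follows that

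$$\operatorname{Var}Z_m\le\frac{16m^2}{n^3}+\frac{2m\|g\|^2}{n^2}.$$

The inequality $(x-a)_+\le x^2/(4a)$ now gives

$$\mathbb ET_n\le\sum_{m\in\mathcal M_n}\frac{2n}m\operatorname{Var}Z_m\le\frac{64+4\|g\|^2\log_2(2n)}n. \tag{22}$$

Next, $\mathbb Ed_n(g)^2\le\pi/n$, and changing one observation changes $d_n(g)$ by at most $2\sqrt\pi/n$. By the bounded differences inequality, $\mathbb P(d_n(g)\ge e_n)\le1/n$.

Fix $\theta'\in(\theta,1)$, and let $\tau_0,r$ be given by Theorem 3.1 for $\theta'$ and $\beta=\frac{15}8b_\circ$. By Lemma 5.3(i), there is $\tau_1>0$ such that, for pairs in $\mathcal F\times\mathcal Q$,

$$\|\tilde g\|\le\|g_\circ\|+2\ \text{ and }\ \|\tilde g-g_\circ\|_{-1}\le\tau_1\quad\Longrightarrow\quad b(\tilde f)\ge\tfrac78b_\circ. \tag{23}$$

Set $\tau=\min(\tau_0,\tau_1,1)/10$. Let the true pair belong to $\mathcal V$, and define

$$\Omega=\{d_n(g)<e_n,\ \|\hat g-g\|\le4\tau\}.$$

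There is a dyadic $m$, depending only on $g_\circ$ and $\tau$, for which $\|g-g_m\|\le2\tau$. With this $m$, (21), (22) and Markov's inequality give $\mathbb P(\Omega^c)\le C\log n/n$ for $n\ge n_0$. Here and below, $C$ and $n_0$ are uniform on $\mathcal V$.

On $\Omega$, the true pair belongs to $\mathcal C_n$, so $\hat b\le\frac54b_\circ$. Every pair in $\mathcal C_n$ satisfies $\|\tilde g\|\le\|g_\circ\|+1+5\tau$ and $\|\tilde g-g_\circ\|_{-1}\le2e_n+\sqrt{2\pi}\,\tau$. By (23), $\hat b\ge\frac78b_\circ$ for $n\ge n_0$. Thus

$$b(f)\le\tfrac54b_\circ<\tfrac32\hat b\le\beta.$$

The true pair is then a candidate in (8), and $b(\hat f)\le\beta$. Consequently,

$$\|\hat Q[\hat f]-g\|\le2\|\hat g-g\|+\frac1n,\qquad\|\hat Q[\hat f]-g\|_{-1}\le2e_n.$$

In particular, $\|\hat Q[\hat f]-g_\circ\|\le10\tau\le\tau_0$ for $n\ge n_0$. Theorem 3.1 gives, on $\Omega$,

$$\|\hat f-f\|\le C\big(\|\hat g-g\|+e_n^{\theta'}\big),\qquad\sup_{|z|\le r}|\hat Q-Q|\le Ce_n^{\theta'}.$$

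On $\Omega^c$, and for $n<n_0$, we use the bounds $\|\hat f\|\le(1+\|g\|+\|\hat g-g\|)/\eta$ and $\sup_{|z|\le r}|\hat Q-Q|\le2$, which always hold. Taking expectations, and using (21), (22) and $\|g-g_m\|\le\|f-f_m\|$, we obtain (9). $\square$

**5.7. Proof of Remark 1.** Only Step 1 of Section 5.5 and the choice of $r_1$ have to be changed. Let $G$ be the component of $\{|\varphi|<1/4\}$ which contains all large real numbers. By Lemma 6.1(c), some circle $|z|=r_1$ lies in $\varphi(G_1)$, with $G_1$ open and relatively compact in $G$.

Use Lemma 6.2 on a small disc centred on $G\cap\mathbb R$, and then the three circles theorem along finitely many discs in $G$. With (18), this gives $|E_j|\le C\varepsilon_j^{\theta_0}$ on $G_1$, for some $\theta_0\in(0,1)$ depending only on $f_\circ$. As before, (19) follows for $\theta\le\theta_0$. Section 5.6 then applies to any $\theta<\theta_0$, with $\theta'=\theta_0$. $\square$

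**5.8. Proof of Corollary 3.1.** On $\mathcal S(\alpha,L)$, we have $\|f-f_m\|^2\le Lm^{-2\alpha}$. Taking $m\asymp n^{1/(2\alpha+1)}$ in (9) gives the upper bound in (i).

The class in (ii) is compact in $\mathbb L^2\times\mathcal Q$. The map $(f,Q)\mapsto g$ is continuous into $\mathbb L^2$, by (4) and dominated convergence. Any two members $f,f_\circ$ of the class satisfy $b(f)\le\frac54b(f_\circ)$. So finitely many sets $\mathcal V$ cover it, which proves (ii).

For the lower bound, mix $f_\circ$ with a small multiple of a smooth density supported in $[-b_\circ,b_\circ]$. Under (H1), also truncate the series $Q_\circ$. This produces $(f_1,Q_1)\in\mathcal V$ with $\|g_1-g_\circ\|<\tau$, $\|f_1\|_\alpha^2<L$, $Q_1'(1)<\infty$, and $f_1$ bounded away from zero on an interval $J$. Let $w\ne0$ be smooth, supported in $(0,1)$, with integral zero. Put

$$f_\sigma(x)=f_1(x)+\gamma m^{-\alpha}\sum_k\sigma_kw(mx-k),\qquad\sigma_k\in\{0,1\},$$

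where the sum runs over the $k$ with $[k/m,(k+1)/m]\subset J$.

The perturbation has $H^\alpha$ norm $O(\gamma)$, and its $\mathbb L^2$ norm tends to zero. So, for $\gamma$ small and $m$ large, all the pairs $(f_\sigma,Q_1)$ belong to the class. Changing one $\sigma_k$ moves $f_\sigma$ by a squared $\mathbb L^2$ distance of order $m^{-2\alpha-1}$. The corresponding Kullback divergence is $O(nQ_1'(1)m^{-2\alpha-1})$, even if all counts and jumps are revealed. Assouad's lemma (Tsybakov (2009), Chapter 2) with $m\asymp n^{1/(2\alpha+1)}$ gives a lower bound of order $n^{-2\alpha/(2\alpha+1)}$. $\square$

**5.9. Proof of Proposition 4.1.** (i) The function $\tilde f$ is a density, and $\varepsilon<1$ since $C\ge1$. With $z=1-f^*(u)$, we have $1-\tilde f^*(u)=(1-\varepsilon)z+\varepsilon z^2$.

Let $T_\lambda$ be the hitting time of $\lambda$ by a Brownian motion with drift $1-\varepsilon$ and variance $2\varepsilon$, independent of $\Lambda$. For $\operatorname{Re}v\ge0$,

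$$\mathbb Ee^{-vT_\lambda}=\exp\Big(-\frac\lambda{2\varepsilon}\Big(\sqrt{(1-\varepsilon)^2+4\varepsilon v}-(1-\varepsilon)\Big)\Big).$$

At $v=1-\tilde f^*(u)$, this equals $e^{-\lambda z}$. So $\tilde\Lambda\Delta=T_{\Lambda\Delta}$ gives the same characteristic function.

(ii) Here $1-f^*=(1-e^{\tilde f^*-1})/(1-e^{-1})$. Take $\tilde\Lambda\Delta=N'(\Lambda\Delta/(1-e^{-1}))$, where $N'$ is an independent standard Poisson process. $\square$

## 6. APPENDIX

The first lemma gathers three published results. We write $\mathfrak M(r,A)=\max_{|z|=r}|A(z)|$.

**Lemma 6.1.**

*(a) (Pólya (1926).) There is an absolute constant $c>0$ such that, for entire $A,\chi$ with $\chi(0)=0$,*

$$\mathfrak M(r,A\circ\chi)\ge\mathfrak M\big(c\,\mathfrak M(r/2,\chi),A\big).$$

*(b) (Beurling's projection theorem, see Ahlfors (1973), Chapter 3.) Let $q$ be holomorphic in $D(0,1)$ with $|q|\le1$. If $|q|\le\delta\le1$ on a curve joining $0$ to the unit circle, then*

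$$|q(z)|\le\delta^{\,1-\frac4\pi\arctan\sqrt{|z|}}.$$

*(c) (See Bolsch (1999).) If $\varphi$ is entire and nonconstant, $D$ is a disc and $G$ is a component of $\varphi^{-1}(D)$, then $D\setminus\varphi(G)$ has at most two points.*

The second lemma is a form of the two constants theorem.

**Lemma 6.2.** *Let $E$ be holomorphic in $D(u_0,\rho)$, with $u_0$ real and $|E|\le a$. Assume that its $\mathbb L^2$ norm on $(u_0-\rho,u_0+\rho)$ is at most $\varepsilon$. If $0<t<1$ and $0<\omega<1-\frac4\pi\arctan(1-t)$, then*

$$|E|\le C(\rho,t,\omega)\,\varepsilon^\omega a^{1-\omega}\qquad\text{on }D(u_0,(1-t)\rho).$$

*The exponent $\omega=t/2$ is always allowed, and any $\omega<1$ is allowed for $t$ close enough to 1.*

*Proof.* We may assume $\varepsilon\le a$. With $c=\rho+\sqrt\rho$, the function $\int_{u_0}^uE$ is bounded by $ca$ on the disc and by $c\varepsilon$ on the diameter. In each half disc, the harmonic measure of the diameter at distance $x\rho$ from $u_0$ is at least $1-\frac4\pi\arctan x$. Choose $x\in(1-t,1)$ for which this exceeds $\omega$. The two constants theorem bounds $\int_{u_0}^uE$ by $c\,\varepsilon^\omega a^{1-\omega}$ on $D(u_0,x\rho)$, and Cauchy's inequality gives the bound for $E$. Finally, $1-\frac4\pi\arctan(1-t)\ge2t/\pi>t/2$. $\square$
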